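# Binomial Channel: The Support Size of the Capacity-Achieving Distribution up to a Bounded Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity-achieving input of the binomial channel with $n$ trials has finitely many mass points. Their number $N_n$ is known to lie between a multiple of $\sqrt{n\log\log n}$ and $2+n/2$. This paper determines $N_n$ up to a bounded error: as $n\to\infty$,
$$N_n=\frac{3\alpha}{8}n^{2/3}+\frac{3}{8\alpha}n^{1/3}+\frac{\alpha\kappa}{\pi}n^{1/6}+\frac1{18}\log n+O(1),\qquad \alpha=\Big(\frac{3\pi^2}{4}\Big)^{1/3}.$$
Here $\kappa$ is an absolute constant, which is shown to exist but is not evaluated. Away from the endpoints and the center, the mass points are described by an analytic phase function that satisfies an explicit differential equation up to small errors.

## I. Introduction

The binomial channel with $n$ trials maps an input $X\in[0,1]$ to an output $Y\in\{0,\dots,n\}$ according to
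$$P_{Y|X}(y|x)=\binom ny x^y(1-x)^{n-y}.\tag{1}$$
Its capacity $C(n)=\max_{P_X}I(X;Y)$ is attained by a unique, finitely supported distribution $P_{X^\star}$ [1]. Our subject is $N_n=|\mathsf{supp}(P_{X^\star})|$.

### A. Literature Review

Witsenhausen's argument [4] gives an optimal input with at most $n+1$ points. Zieder, Favano, Barletta and Dytso [1] proved $c\sqrt n\le N_n\le2+\lfloor n/2\rfloor$. The lower bound was raised to order $\sqrt{n\log\log n}$ in [2], [3]. To our knowledge, these are the best published bounds. A numerical conjecture of order $n^{3/4}$ is reported in [3], whereas the heuristic scaling law of Abbott and Machta [5] corresponds to $n^{2/3}$.

More is known for the Gaussian channel with peak amplitude $A$. A lower bound of order $A^{4/3}$ is proved in [6]. Li [7] and Fan, Zou, Gao and Wang [8] found the leading constant, and a two-term expansion appears in [9].

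Three ideas used below have counterparts in those works: localized estimates for the flatness of the output [6]–[8], a half-period phase shift that fixes the spacing [7], and a quadrature argument that selects the first of several admissible slopes [8]. The proofs in [7], [8] compare the optimal input with its translates or reflections, which are not available for (1). No result of [6]–[9] is used here.

### B. Outline and Contributions

The main result, Theorem 2, is the expansion
$$N_n=\frac{3\alpha}{8}n^{2/3}+\frac{3}{8\alpha}n^{1/3}+\frac{\alpha\kappa}{\pi}n^{1/6}+\frac1{18}\log n+O(1),\tag{2}$$
with $\alpha=(3\pi^2/4)^{1/3}$ and an unevaluated constant $\kappa$.

Sec. II rewrites the KKT conditions relative to a reference input. Sec. III-A constructs the phase function, and Sec. III-B proves that it is regular. Sec. III-C derives its differential equation, and Sec. III-D counts the mass points. The longer proofs are in the appendices.

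### C. Notation

Logarithms are natural and $n$ is large. The letters $c,C$ denote positive constants independent of $n$, and $a\asymp b$ means $cb\le a\le Cb$. We write $z=s+it$ and $T=x/(1-x)$. A density is identified with its measure.

## II. Preliminaries

### A. KKT Conditions

We take the following facts from [1].

- $P_{X^\star}$ is symmetric about $1/2$.
- Its support contains $0$ and $1$ and has at most one point in $(0,1/n]$.
- $P_{Y^\star}(0)=P_{Y^\star}(n)=e^{-C(n)}$.
- The function $g=C(n)-D(P_{Y|X}(\cdot|x)\|P_{Y^\star})$ is nonnegative on $[0,1]$ and vanishes on the support.

In particular, interior mass points are at least double zeros of $g$.

### B. The Channel in the Arcsine Coordinate

Put $x(z)=\sin^2(z/(2\sqrt n))$, $L=\pi\sqrt n$ and $d=d(s)=\min(s,L-s)$. Let $\mu$ be the measure $\sqrt{2\pi e}\,e^{C(n)}P_{X^\star}$, transported to $[0,L]$. Define $s_y\in[0,L]$ by $x(s_y)=y/n$, and set
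$$b_y(z)=P_{Y|X}(y|x(z)),\quad J_y=\int_0^Lb_y\,ds,\quad Ka=\sum_ya_yb_y,\quad (K^*\nu)_y=\frac1{J_y}\int b_y\,d\nu .$$
Stirling's formula and the Bhattacharyya lower bound on relative entropy give
$$b_y(s)\le CJ_ye^{-(s-s_y)^2/4},\qquad\sum_{|s_y-s|\le2}J_y\asymp1 .\tag{3}$$
Also $b_y(s)\asymp J_y$ when $|s-s_y|$ is bounded and $d(s)\ge1$.

Since $|x|+|1-x|=\cosh(t/\sqrt n)$,
$$|b_y(z)|=\cosh^n\Big(\frac t{\sqrt n}\Big)\,b_y(\hat s),\qquad\cos\frac{\hat s}{\sqrt n}=\frac{\cos(s/\sqrt n)}{\cosh(t/\sqrt n)} .\tag{4}$$
In $\mathcal D=\{|t|<d(s)/10\}$ we have $\hat s=s+O(t^2/d)$.

Extend measures on $[0,L]$ evenly and $2L$-periodically. By the duplication formula, $\binom ny^2/J_y$ is proportional to $\binom{2n}{2y}$. Hence $KK^*$ is convolution, over one period, with the de la Vallée Poussin kernel:
$$KK^*\nu=k*\nu,\qquad k(z)=\frac{4^n}{2L\binom{2n}n}\cos^{2n}\frac z{2\sqrt n}.\tag{5}$$
As $n\to\infty$, $k(z)\to e^{-z^2/4}/\sqrt{4\pi}$. If $|\nu|$ has bounded mass on unit intervals, then
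$$|k*\nu(z)|\le C\cosh^{2n+1}\frac t{2\sqrt n}\le Ce^{t^2/4}.\tag{6}$$

### C. A Reference Input

Lebesgue measure in $s$ is the Jeffreys prior. We need a correction of it that satisfies the KKT equality up to an exponentially small error.

**Lemma 1.** *There is a bounded symmetric density $\rho\ge0$ on $[0,L]$ with $r:=K^*\rho\asymp1$ for which the following holds. Put $f=\mu-\rho$, $u=K^*f/r$ and $v=\log(1+u)$. Then*
$$g=Kv-E,\quad E=(1-x)^nE_0(T)+x^nE_0(1/T),\quad E_0(T)=n\int_0^1\frac{a(1-a)^{n-1}}{T+a}\,da .\tag{7}$$
*In $\mathcal D$, both $\rho$ and $E$ are holomorphic, $\rho=1+O(d^{-2})$, and $E=O(e^{-cd^2})$. For $d\ge1$, $|t|\le d/20$, $0<R\le cd$ and any vector $a$,*
$$|K(a/r)-Ka|(z)\le\frac C{d^2}\sup_{|z'-z|\le R}e^{-cd|z'-z|}|Ka(z')|+C\|a\|_\infty e^{t^2/2-cdR}.\tag{8}$$

*Proof.* See Appendix A. ∎

### D. Flatness of the Optimal Output

Define
$$\Phi=k*f=K(ru),\qquad q_y=J_yr_y,\qquad\mathcal E_y=q_yu_yv_y\ge0 .$$

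**Lemma 2.** *The masses $\mu([s,s+1])$ and the numbers $|v_y|$ are uniformly bounded. For $1\le S\le L/2$,*
$$\sum_{d(s_y)\ge S}\mathcal E_y\le C\sum_yJ_y|u_y|e^{-(s_y-S)^2/8}+Ce^{-cS^2}.\tag{9}$$
*Moreover, $\Phi(s)\to0$ as $d(s)\to\infty$, uniformly in $n$.*

*Proof.* By (7), $0\le E\le b_0+b_n$. The KKT conditions therefore give
$$\sum_y\mathcal E_y=\int(g+E)\,df\le\int E\,d\mu\le2\sqrt{2\pi e}.$$
We also have $q_y/2-C\mathcal E_y\le\int b_y\,d\mu\le2q_y+C\mathcal E_y$. With (3), this bounds the mass of unit intervals and shows that every interval of a sufficiently large fixed length has mass at least one. Thus $1+u_y\asymp1$.

For $\chi=\mathbf 1\{d\ge S\}$,
$$\sum_y\chi(s_y)\mathcal E_y=\int\chi\,Kv\,df+\int\sum_y\big(\chi(s_y)-\chi(s)\big)b_y(s)v_y\,df(s).$$
The first term is at most $\int\chi E\,d\mu$. Bounding the second by (3) and symmetry proves (9).

Average (9) over $S\in[S_0/2,S_0]$ and apply Cauchy–Schwarz. This gives $\sum_{d(s_y)\ge S_0}\mathcal E_y\le CS_0^{-1/2}$. The last claim follows from $|\Phi|^2\le CK(u^2)$. ∎

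## III. Properties of the Capacity-Achieving Distribution

### A. A Phase Function

Let $w^3$ be the largest $4\pi$-Lipschitz function on $[0,L]$ that vanishes at both ends and is at most $(\log_+(1/|\Phi|))^{3/2}$. Then $|\Phi|\le Ce^{-w^2}$ and $w^3\le4\pi d$. By Lemma 2, $w\to\infty$ as $d\to\infty$, uniformly in $n$.

Call $s$ a *contact point* if $s\in\{0,L\}$ or $w^2=\log_+(1/|\Phi|)$ there. Between consecutive contact points, $w^3$ rises with slope $4\pi$ and then falls with slope $-4\pi$.

For $t>0$ and $a=(z-s')/(2\sqrt n)$, integrate over one period to define
$$F(z)=\rho(z)+\frac i{2L}\int\frac{\cos^{2n+1}a}{\sin a}\,df(s').$$
By Plemelj's formula, $F$ is purely imaginary on the real axis off the atoms. It therefore extends meromorphically to $\mathcal D$, with residue $i\mu(\{s\})/\pi$ at each atom $s$. Set
$$B=\frac{F-\rho}{F+\rho},\qquad H=g\,(\rho^2-F^2)=-\frac{4\rho^2Bg}{(1-B)^2}.\tag{10}$$
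The passage from $\mu/\rho$ to $B$ is a local form of Clark's correspondence [13]. The double zeros of $g$ cancel the poles of $F^2$, so $H$ is holomorphic.

On the real axis write $B=e^{i\theta}$. There $H\ge0$ and $g=H\rho^{-2}\sin^2(\theta/2)$. The atoms are exactly the points where $\theta\in2\pi\mathbb Z$, and their masses are $2\pi\rho/\theta'$.

Fix $s_0$ with $d(s_0)$ large, and put
$$\omega=w(s_0),\qquad\zeta=\xi+i\eta=(z-s_0)/\omega .$$
Note that $\omega^3\le4\pi d\le C\sqrt n$.

**Lemma 3.** *We have*
$$|\Phi(z)|\le Ce^{-\omega^2+\omega|t|+C|\xi|}\qquad(|t|\le2\omega),\tag{11}$$
$$|u_y|\le Ce^{-w(s_y)^2/2}.\tag{12}$$
*For bounded $\xi$ and $0\le t\le\omega/2$,*
$$|g-\Phi|\le Ce^{-\omega^2}\big(d^{-2}e^{\omega t}+e^{t^2/2}\big),\tag{13}$$
$$|B|\le Ce^{-\omega t},\qquad|H|\le Ce^{-\omega^2}.\tag{14}$$
*Finally, $\theta'(s_0)\ge\omega-C$.*

*Proof.* The Lipschitz condition gives $w(s)^2\ge\omega^2-4\pi|\xi|$, which is (11) for $t=0$. For $|t|=2\omega$, use (6). The Phragmén–Lindelöf principle for $\Phi e^{i\omega z}/\cosh^{26}(\zeta/2)$ and conjugation give the rest.

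For (12) we may take $s_0=s_y$. Cauchy's formula on the circle $T=e^{ia}y/(n-y)$ reads
$$r_yu_y=\frac1{2\pi}\int_{-\pi}^\pi\frac{\Phi(z)}{b_y(z)}\,da .\tag{15}$$
Put $\sigma^2=y(n-y)/n$. On the circle, $\hat s=s_y$ and $\tau:=\sqrt n\tanh(|t|/\sqrt n)=2\sigma|\sin(a/2)|$. By (4) and (11), the integrand is $O(\sigma e^{-\omega^2/2-(\tau-\omega)^2/2})$ for $|t|\le2\omega$. By (6), it is $O(\sigma e^{-\tau^2/4}|\cos(a/2)|^{-1/2})$ elsewhere. Integration proves (12).

Next, $g-\Phi=(Ku-\Phi)+K(v-u)-E$. Apply (8) with $R=\omega$ to the first term, and (4) and (12) to the second. This gives (13).

The identity
$$\frac{i\cos^{2n+1}a}{\sin a}=(2n+1)\int_0^\infty\frac{\cos^{2n}(a-i\tau)}{\cosh^{2n+2}\tau}\,d\tau+\frac{ie^{i(2n+1)a}}{\sin a}$$
is verified by using $\tanh\tau$ as the integration variable. For $t\ge1$ it yields
$$F-\rho=\Big(\frac2{\sqrt\pi}+O(1/n)\Big)\int_0^\infty\frac{\Phi(z-2i\tau)\,d\tau}{\cosh^{2n+2}(\tau/\sqrt n)}+O(e^{-t\sqrt n/2}).\tag{16}$$
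For $0\le2\tau-t\le2\omega$, the integrand is $O(e^{-\omega t-(\tau-\omega)^2})$ by (11). Smaller $\tau$ contribute $O(e^{-\omega^2+\omega t})$. Larger $\tau$ contribute $O(e^{-\omega t}/t)$ by (6). Thus $|F-\rho|\le Ce^{-\omega t}$, and (14) holds for $t\ge1$.

For $0<t\le1$,
$$\frac F\rho=\frac i\pi\int_{|s'-s|\le2}\frac{d\mu(s')}{\rho(s')(z-s')}+O(1),$$
so $\operatorname{Re}(F/\rho)\ge-C$. This real part is at least $1/2$ on $t=1$ and vanishes on $t=0$ off the atoms. In a rectangle of height one, vertical sides at distance $\omega$ have harmonic measure $O(te^{-c\omega})$. Hence $\operatorname{Re}(F/\rho)>0$, that is, $|B|<1$. The same rectangle now gives $\log|B|\le-(\omega-C)t$, which proves the claims on $B$ and $\theta'$.

Finally, $|H|\le C/t^2$ for $|t|\le2$. The sub-mean inequality for $\log|H|$ gives $|H|\le C$ for $|t|\le1$. The rectangle argument improves this to (14). ∎

We will also use a summation formula. Let $\Gamma_\pm$ join the ends of a real interval $I$, from left to right, through the upper and lower half-planes. Suppose that $B$ is holomorphic and zero-free between them and equals $1$ only at atoms interior to $I$. For holomorphic $P$, the residue theorem gives
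$$\int_IP\,df=\int_{\Gamma_+}P\rho\,\frac B{1-B}\,dz+\int_{\Gamma_-}P\rho\,\frac{B^{-1}}{1-B^{-1}}\,dz .\tag{17}$$

### B. Local Limits

The next statement limits how fast $\Phi$ can decay away from an endpoint. Its proof uses total positivity.

**Proposition 1.** *There is no constant $C_0$ and sequence $n\to\infty$ along which $\liminf_nw(s)^3\ge4\pi s-C_0$ for every $s\ge0$.*

*Proof.* See Appendix B. ∎

**Proposition 2.** *There are constants $d_0,R_0$ with the following property. For $s_0$ in the regular range $[d_0,L/2-R_0n^{1/6}]$, put $\theta_0=\theta(s_0)$. For $|\xi|\le2$ one can write*
$$B=e^{i\theta_0+i\omega^2\zeta+i\vartheta},\qquad H=4e^{-\omega^2+\ell},\qquad\Phi=e^{-\omega^2-i\theta_0-i\omega^2\zeta+\phi}.\tag{18}$$
*The functions $\vartheta,\ell$ are holomorphic for $|\eta|\le0.48$ and real on the real axis, and $\phi$ is holomorphic for $0.01\le\eta\le1.99$. All three are uniformly bounded. Moreover, $|\ell-i\vartheta-\phi+i\pi|<1$ at $\zeta=2i/5$, and $|\phi(\zeta+2i)+i\vartheta(\zeta)|<1$ at $\zeta=-i/50$.*

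*Proof.* *Step 1: the limit problem.* Take any sequence with $d(s_0)\to\infty$. Along a subsequence, locally uniformly,
$$e^{-\omega^2-i\omega^2\zeta}\Phi(z-2i\omega)\to\beta(\zeta)\quad(0<\eta<2),\qquad e^{\omega^2}H\to h(\zeta)\quad(|\eta|<\tfrac12),$$
and $w(s_0+\omega\xi)^2-\omega^2\to V(\xi)$. The function $V$ is $8\pi/3$-Lipschitz. For $0<\eta<1/2$, (16) and (13) give
$$Be^{-i\omega^2\zeta}\to\beta(\zeta),\qquad h(\zeta)=-4\beta(\zeta)\overline{\beta(\bar\zeta+2i)}.\tag{19}$$

If $\beta\equiv0$, then $h\equiv0$, so $g=o(e^{-\omega^2})$ for bounded real $\zeta$. By (15), also $u=o(e^{-\omega^2/2})$ there. The proof of (13) then gives $\Phi=o(e^{-\omega^2})$. Consequently $\beta\not\equiv0$ whenever $s_0$ is within $O(\omega)$ of a contact point.

*Step 2: nonzero limits.* Suppose $\beta\not\equiv0$, so that $h\not\equiv0$. The functions $Be^{-i\omega^2\zeta}$ are bounded above the real axis and unimodular on it. Their zeros are zeros of $H$.

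Near a real point where $h\ne0$, the function $C-\log|Be^{-i\omega^2\zeta}|$ is positive and harmonic, has constant boundary values, and converges at interior points. It is therefore locally bounded. By reflection, the convergence in (19) extends across the axis at such points. At the remaining real points, $\beta$ is bounded and, by (19), $1/\beta$ grows at most polynomially. These singularities are removable.

By (19) again, $\beta$ is holomorphic on the closed strip $0\le\eta\le2$, with
$$|\beta(\xi)|=1,\qquad\beta(\xi+2i)=-\tfrac14h(\xi)\beta(\xi),\qquad h(\xi)\ge0 .$$
So the increment $\Delta(\xi)$ of $\arg\beta$ along $[\xi,\xi+2i]$ is an odd multiple of $\pi$. It jumps upward at the abscissa of every zero in the closed strip and is otherwise constant.

By the Cauchy–Riemann equations, $I(\xi)=\int_0^2\log|\beta|\,d\eta$ satisfies $I'=\Delta$, so $I$ is convex. Applying (11) with center $s_0+\omega\xi$ gives $|\beta|\le Ce^{-\eta V(\xi)/2}$. Hence
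$$I\le C-V\le C+\tfrac{8\pi}3|\xi| .\tag{20}$$
Since $8\pi/3<3\pi$, only the values $\Delta=\pm\pi$ occur.

*Step 3: all limits are nonzero.* For a nonzero limit, (20) gives $V\le\pi|\xi|+O(1)$. Hence, starting at a contact point with large $d$, the function $w^3$ can rise with slope $4\pi$, in either direction, only over a length $O(w)$. Starting at a contact point with bounded $d$, it can do so only over a bounded length, by Proposition 1. Every point with large $d$ is thus within $O(w)$ of a contact point.

*Step 4: the sign of $\Delta$.* Suppose that $(L/2-s_0)/\omega\to+\infty$ and that $\Delta=\pi$ somewhere. By (20), $V(\xi)\to-\infty$ as $\xi\to+\infty$. By symmetry, the minimum of $w$ on $[s_0,L-s_0]$ is then attained at a point whose distance from both ends, divided by $\omega$, tends to infinity. A limit centered there has $V\ge0$, so its $I$ is bounded above on $\mathbb R$. This is impossible for a convex function with slopes $\pm\pi$.

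Therefore $\Delta\equiv-\pi$ and $\beta$ has no zeros. Writing $\beta=e^{i\theta_0+i\vartheta}$, the limiting functions satisfy $\phi(\zeta)=-i\vartheta(\zeta-2i)$ and $\ell=i\vartheta+\phi-i\pi$. The proposition follows by compactness. ∎

### C. On the Location of Support Points

By Proposition 2, $\theta'=w+O(1/w)$ in the regular range. From now on we use $\omega=\theta'(s_0)$ in (18), so that $\vartheta(0)=\vartheta'(0)=0$. Put $\epsilon=\omega^{-2}$.

Let $R\le\log^2\omega$ be such that the window $|\xi|\le R$ lies in the regular range. Applying Proposition 2 at each of its points bounds $\vartheta'',\ell',\phi''$ on slightly narrower strips. Estimates on this window are understood up to a fixed power of $1+|\xi|$.

**Lemma 4.** *For $|\eta-2/5|\le1/20$,*
$$\ell=i\vartheta+\phi-i\pi+O(\epsilon^3).\tag{21}$$
*For $|\eta|\le1/20$, with $\chi=-i\vartheta$ and a real constant $c_0$,*
$$\phi(\zeta+2i)=c_0+Q[\chi](\zeta)+O(\epsilon^3+\omega^2/n),\tag{22}$$
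*where $Q[\chi]=\chi+\epsilon(\chi''+\chi'^2)+\epsilon^2(\tfrac12\chi''''+\chi''^2+2\chi'\chi'''+2\chi'^2\chi'')$.*

*Proof.* By (10), the remainder in (21) is
$$2\log\rho-2\log(1-B)+\log(g/\Phi).\tag{23}$$
It is $O(\epsilon^3)$ by Lemma 1, (13) and (14), since $d^{-2}\le C\epsilon^3$.

For (22), apply (17) to $P=k(z+2i\omega-\cdot)$. Take $I$ with ends at points where $B=-1$, within $O(1/\omega)$ of $s\pm\omega$. Take rectangular paths of heights $\pm\omega/4$.

Compare each contribution with the term $B^{-1}$ on $\Gamma_-$. The horizontal part of $\Gamma_+$ and the higher powers of $B^{-1}$ gain a factor $\exp((|t|+\omega/4)^2/4-\omega^2/4)$ or better. So do the vertical parts and the complement of $I$, by the decay of $k$. Moving the main term to the line through $z$ gives
$$\Phi(z+2i\omega)=\big(1+O(e^{-c\omega^2})\big)\int_{-\omega}^\omega k(2i\omega-a)\,\rho(z+a)\,e^{-i\theta(z+a)}\,da .$$

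On this range,
$$k(2i\omega-a)e^{-i\omega a}=k(2i\omega)\,e^{-a^2/4+O(\omega^3|a|/n)}.$$
The integral of this kernel is real and positive; call it $e^{\omega^2+c_0}$. After normalization, replacing the kernel by a Gaussian costs $O(\omega^2/n)$, because $\chi(\zeta+a/\omega)-\chi(\zeta)=O(|a|/\omega)$. Replacing $\rho$ by $1$ costs $O(\epsilon^3)$.

Up to these errors, $e^{\phi(\zeta+2i)-c_0}$ is the mean of $e^{\chi(\zeta+a/\omega)}$ for a Gaussian $a$ of variance $2$, truncated at $\pm\omega$. Taylor's formula gives $Q$. In both equations the branch of the logarithm is fixed by Proposition 2. ∎

Subtracting $c_0$ from both $\phi$ and $\ell$ removes it from the system.

**Lemma 5.** *Let two triples $(\vartheta,\ell,\phi)$ and $(\tilde\vartheta,\tilde\ell,\tilde\phi)$, bounded on the window and with the reality properties above, satisfy (21) and (22) with the same $\epsilon$. Suppose that the triples differ by $O(D)$ and their remainders differ by $O(\varsigma)$. Put $p=\vartheta-\tilde\vartheta$ and $\varsigma'=\varsigma+(\epsilon^3+e^{-cR})D$. Then, for $|\xi|\le cR$ and $|\eta|\le1/100$,*
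$$p''=O(\epsilon|p'(0)|+\varsigma').\tag{24}$$
*If also $\vartheta'=\pi\zeta/2+O(\epsilon)$ there, then*
$$p''(0)=-\pi\epsilon p'(0)+O(\epsilon^2|p'(0)|+\varsigma').\tag{25}$$

*Proof.* See Appendix C. ∎

Let $\Omega(s)$ be the unique positive root of
$$\frac23\Omega^3-\Omega-\frac{\pi^2}{3\Omega}=\pi s .\tag{26}$$

**Theorem 1.** *There is a bounded sequence $\kappa_n$ such that, in the regular range, the mass points are the solutions of $\theta(s)\in2\pi\mathbb Z$ and*
$$\theta'(s)=\Omega(s+\kappa_n)+O\Big(s^{-5/3}+\frac sn+n^{-1/6}e^{-c(L/2-s)/n^{1/6}}\Big).\tag{27}$$

*Proof.* We compare the true triple with a polynomial one. Let $\tilde\vartheta=a_2\zeta^2+a_3\zeta^3+a_4\zeta^4$ with real $a_m=O(\epsilon^{m-2})$, and let $\tilde\phi(\zeta)=Q[-i\tilde\vartheta](\zeta-2i)$. On the real axis, the imaginary part of $i\tilde\vartheta+\tilde\phi-i\pi$ equals, up to $O(\epsilon^3)$,
$$4a_2+12a_3\xi+a_4(24\xi^2-16)-\epsilon\big[2a_2+6a_3\xi-16a_2^2\xi-24a_2a_3(3\xi^2-4)\big]+16\epsilon^2a_2^3(\xi^2-4)-\pi .$$
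This is $O(\epsilon^3)$ for
$$(4-2\epsilon)a_2=\pi-\frac{\pi^3\epsilon^2}6,\qquad a_3=-\frac43\epsilon a_2^2\Big(1+\frac\epsilon2\Big),\qquad a_4=\frac{10}3\epsilon^2a_2^3 .$$
Take for $\tilde\ell$ the polynomial given by the real part.

Since $p'(0)=0$, (24) gives $\vartheta''=\tilde\vartheta''+O(\epsilon^3+\omega^2/n+e^{-cR})$. Regard $\omega=\theta'(s)$ as a function of $s$, so that $\vartheta''(0)=\omega^2\omega'$. With the largest admissible $R$, and $d_0$ enlarged if necessary,
$$\Big(2\omega^2-1+\frac{\pi^2}{3\omega^2}\Big)\omega'=\pi+O\Big(\omega^{-6}+\frac{\omega^2}n+e^{-c(L/2-s)/n^{1/6}}\Big).\tag{28}$$
In particular $\omega\asymp s^{1/3}$. Integrate the first error from the right end of the range and the other two from the left end. The constant of integration is bounded, and (27) follows. ∎

The constant $\kappa_n$ enters $N_n$ with a factor $n^{1/6}$, so a rate of convergence is needed.

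**Proposition 3.** *There is a constant $\kappa$ such that $\kappa_n=\kappa+O(n^{-1/6})$.*

*Proof.* See Appendix D. ∎

### D. The Cardinality of the Support

**Theorem 2.** *Let $\alpha=(3\pi^2/4)^{1/3}$ and let $\kappa$ be as in Proposition 3. As $n\to\infty$,*
$$N_n=\frac{3\alpha}{8}n^{2/3}+\frac{3}{8\alpha}n^{1/3}+\frac{\alpha\kappa}{\pi}n^{1/6}+\frac1{18}\log n+O(1).$$

*Proof.* The interval $[0,d_0]$ contains $O(1)$ atoms, by Lemma 6 in Appendix B.

On $|s-L/2|\le R_0n^{1/6}$, take a local limit as in Proposition 2, with $\omega=w(L/2)\asymp n^{1/6}$. The functions $Be^{-i\omega^2\zeta}$ converge away from finitely many real zeros of $h$. Near those points they have boundedly many zeros, since these are zeros of $H$. By the argument principle, $\theta$ increases across this interval by $2R_0n^{1/6}\omega+O(1)$. By (27) and the Lipschitz bound on $w^3$, we have $\omega=\Omega(s+\kappa_n)+O(n^{-1/6})$ throughout the interval.

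The error in (27) has bounded integral. By symmetry and (26), with $\Omega_c=\Omega(L/2+\kappa_n)$,
$$N_n=\frac1\pi\int_0^{L/2}\Omega(s+\kappa_n)\,ds+O(1)=\frac{\Omega_c^4-\Omega_c^2}{2\pi^2}+\frac13\log\Omega_c+O(1).$$
Put $U^3=\alpha^3\sqrt n+3\pi\kappa_n/2$. Then $\Omega_c=U+1/(2U)+O(U^{-3})$, so
$$N_n=\frac{U^4+U^2}{2\pi^2}+\frac13\log U+O(1).$$
Expanding $U$ and using Proposition 3 completes the proof. ∎

*Remarks.*

- The first two coefficients are $0.7308\ldots$ and $0.1924\ldots$. Neither bound of [1] has the true order, and the $n^{3/4}$ conjecture is false.
- The proof uses compactness, so it gives no numerical value for $\kappa$ or for the $O(1)$ term. For a specified $n$, the explicit bounds of [1]–[3] are still needed.

## Appendix A: Proof of Lemma 1

Let $\psi$ be the digamma function and $\varphi(y)=y\psi(y+1)-1$. This replacement for $y\log y$ is familiar from entropy estimation [12]. Put
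$$\gamma(y)=\frac{\sqrt{2\pi e}\,e^{\varphi(y)-y}}{\Gamma(y+1/2)},\qquad c_n=\frac{n!\,e^{n-\varphi(n)}}{\sqrt{2\pi en}}=1+O(1/n).$$
The functions $\gamma$ and $1/\gamma$ are holomorphic for $\operatorname{Re}y>-1$ and $\operatorname{Re}y>-1/2$, respectively. Stirling's formula gives $\gamma^{\pm1}=1\mp1/(24y)+O(|y|^{-2})$ at infinity. By Laplace inversion, $\gamma(y)^{\pm1}=\int e^{-y\tau}d\pi_\pm(\tau)$. Here $\pi_\pm$ is a unit mass at $0$ plus a density on $(0,\infty)$, bounded by $Ce^{-3\tau/4}$ for $\pi_+$ and by $Ce^{-\tau/4}$ for $\pi_-$.

Define
$$\rho=c_n\iint e^{(\tau+\tau')/2}\big(e^\tau x+e^{\tau'}(1-x)\big)^{-n-1}d\pi_+(\tau)\,d\pi_+(\tau').\tag{29}$$
Rescaling $T$ in the beta integral gives, for $0\le\operatorname{Re}y\le n$,
$$\int_0^Lx^y(1-x)^{n-y}\rho\,ds=\sqrt{2\pi e}\,e^{\varphi(y)+\varphi(n-y)-\varphi(n)} .$$
Thus $r_y=c_n\gamma(y)\gamma(n-y)$. Next,
$$y\psi(y+1)=\psi(1)y+\sum_{j\ge1}\int_0^\infty(e^{-y\tau}-1+y\tau)\,je^{-j\tau}d\tau$$
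is the cumulant generating function of an infinitely divisible law. So the Mellin transform above is that of a positive measure, and $\rho\ge0$.

For $Y\sim\mathrm{Bin}(n-1,x)$ we have $\mathbb E[\psi(Y+1)]-\psi(n)=-\sum_{1\le j<n}(1-x)^j/j$. Therefore
$$K[\varphi(y)-y\psi(n)]=nx\log x-(1-x)^n+nx\sum_{j\ge n}\frac{(1-x)^j}j=nx\log x-(1-x)^nE_0(T).$$
Adding the reflected identity proves (7).

In $\mathcal D$, each of $\operatorname{Re}x$, $\operatorname{Re}(1-x)$, $1-|x|$ and $1-|1-x|$ is at least $cd^2/n$. This gives the bounds on $\rho$ and $E$.

Finally, let $P=e^{-\tau}x+e^{-\tau'}(1-x)$ and define $z'$ by $x(z')=e^{-\tau}x/P$. Then
$$K(a/r)(z)=c_n^{-1}\iint P^n\,Ka(z')\,d\pi_-(\tau)\,d\pi_-(\tau').\tag{30}$$
For $\tau+\tau'\le cR/d$, we have $|z'-z|\le Cd(\tau+\tau')$ and $|P|^n\le e^{-cd^2(\tau+\tau')}$. Otherwise the integrand is at most
$$\|a\|_\infty\big(e^{-\tau}|x|+e^{-\tau'}|1-x|\big)^n\le\|a\|_\infty e^{t^2/2-cdR}.$$
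This proves (8). ∎

## Appendix B: Proof of Proposition 1

### A. A Preliminary Count Near the Endpoint

We use the compactness theorem for subharmonic functions [14, Sec. 3.2]. A sequence that is locally bounded above has a subsequence that tends either to $-\infty$ or, in $L^1_{\rm loc}$, to a subharmonic $U$. In the second case the Riesz measures converge, and the upper limit of the maxima on a compact set is at most the maximum of $U$ there.

**Lemma 6.** *Every sequence $n\to\infty$ has a subsequence along which $\mathcal N(S)=\limsup_n|\mathsf{supp}(\mu)\cap[0,S]|$ is finite for each $S$ and $\liminf_{S\to\infty}\mathcal N(S)/S^2=0$.*

*Proof.* Pass to a subsequence on which $\mu$ converges vaguely. In this proof all symbols denote limits, in the variable $\lambda=s^2/4$. Thus
$$b_y=\frac{e^{-\lambda}\lambda^y}{y!},\qquad E=e^{-\lambda}\int_0^\infty\frac{ae^{-a}}{\lambda+a}\,da .$$
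The KKT conditions and (9) persist. Since $E$ is not entire, $g\not\equiv0$.

Let $\mathcal Z(\lambda)$ count the zeros of $g$ in $[1/8,\lambda]$, with multiplicity. By Hurwitz's theorem and Sec. II-A, it suffices to prove $\liminf\mathcal Z(\lambda)/\lambda=0$. Since $|g|\le Ce^{|z|^2/2}$ for $\operatorname{Re}z\ge1$, Carleman's formula gives $\mathcal Z(\lambda)=O(\lambda)$. Put $r_*=\limsup|u_y|^{1/y}\le1$.

*The case $r_*<1$ does not occur.* Put $\Omega_*=(r_*^{-2}-1)^{1/2}$. The function
$$\sum_yq_yu_y\zeta^y=\int e^{(\zeta-1)\lambda}df$$
is holomorphic for $\operatorname{Re}\zeta<1$ and for $|\zeta|<1/r_*$. So the Fourier transform of $f$ is smooth on $(-\Omega_*,\Omega_*)$.

Let $l>\pi/\Omega_*$. The lowest Dirichlet eigenvalue of $(-\Omega_*/2,\Omega_*/2)$ is $(\pi/\Omega_*)^2$. Hence there is a real Schwartz function $P_0$, with compact spectrum in that interval, for which $P=(l^2-\lambda^2)P_0^2$ has positive integral. As $a\to\infty$, $\int P(\lambda-a)\,df$ decays rapidly, while $\int P(\lambda-a)\,d\rho\asymp a^{-1/2}$. Thus $(a-l,a+l)$ meets the support of $\mu$.

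The zeros of $g$ therefore have density at least $\Omega_*/\pi$ on long distant intervals. This excludes $r_*=0$.

Let $U$ be a subharmonic limit of $a^{-1}\log|e^{a\lambda}g(a\lambda)|$ as $a\to\infty$. Then $U\le r_*|\lambda|$, and $U-\Omega_*|\operatorname{Im}\lambda|$ is subharmonic. On the rays $\arg\lambda=\pm\arccos r_*$, the latter function is at most $(1-\Omega_*^2)\operatorname{Re}\lambda$. By Phragmén–Lindelöf, $U(1)\le1-\Omega_*^2<r_*^2$.

So $\sum v_y\lambda^y/y!$ grows on the positive axis with exponent less than $r_*^2$. Its Borel integral continues $\sum v_y\zeta^y$ across the points of $|\zeta|=1/r_*$ with $\operatorname{Re}\zeta\ge1$, since $\operatorname{Re}(1/\zeta)\ge r_*^2$ there. The same holds for $\sum u_y\zeta^y$, because $v-u=O(u^2)$.

By Appendix A and the beta integral, $1/q_y=(y+\frac12)\int_0^1a^y\,d\nu(a)$ for a finite signed measure $\nu$. Hence $\sum u_y\zeta^y$ also continues to $\operatorname{Re}\zeta<1$. It then has no singularity on its circle of convergence, a contradiction.

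*The case $r_*=1$.* Choose $y_m\to\infty$ with $|u_{y_m}|=e^{-o(y_m)}$. Let $U$, possibly $-\infty$, be a limit of $y_m^{-1}\log|g(y_m\lambda)|$. Then $U\le|\lambda|-\operatorname{Re}\lambda$.

Suppose $U(\lambda_1)<0$ for some $\lambda_1\in(0,1)$. Then $|Kv|\le e^{-cy_m}$ on a disc of radius $cy_m$ about $\lambda_1y_m$. For $y_0$ in a smaller proportional interval, write
$$\chi_y=e^{-(y-y_0)^2/(2y_0)}=\mathbb E\,e^{ia(y-y_0)},\qquad a\sim N(0,1/y_0).$$
Then $|K(\chi v)(\lambda)|\le\mathbb E\min\{C,|Kv(\lambda e^{ia})|\}$, which is exponentially small when $\lambda/y_0$ is close to $1$. For other $\lambda$, use $K\chi\le Ce^{-c\max(\lambda,y_0)}$. It follows that
$$\mathcal E_{y_0}\le\int K(\chi v)\,df\le e^{-cy_m}.$$
By (9), $u_{y_m}$ is then exponentially small, a contradiction.

Thus $U=0$ on $(0,1)$. By Jensen's formula, discs of radius $\delta$ centered in a compact part of $(0,1)$ have Riesz mass $O(\delta^2)$. So $(0,1)$ carries no mass. Together with $\mathcal Z(\lambda)=O(\lambda)$, this gives $\mathcal Z(y_m/2)=o(y_m)$. ∎

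### B. A Comparison Principle

This subsection is a nonlinear version of the Markov–Krein theory of principal representations [11].

Let $\Lambda$ be a $C^1$ function with $\Lambda'>0$ that equals $\log(1+u)$ for $u\ge-1+c$ and is affine below. Take $c$ so small that $1+u_y>2c$ for all $y$. For a symmetric measure $\nu\ge0$, put
$$G[\nu]=K\Lambda(K^*\nu/r-1).$$
Then $G[\rho]=0$, and $G[e^{-\delta}\mu]=g+E-\delta$ for small $\delta>0$.

Say that a signed measure $\nu$ has an *$m$-pattern* if there are sets $A_0<\dots<A_{m-1}$ in $[0,L/2]$ with $(-1)^l\nu(A_l)>0$.

We use variation diminution in the following form [10, Ch. 5]. If the output of a totally nonnegative kernel has a strictly alternating subsequence, then so does the input, with the same length and first sign. For a strictly totally positive kernel and a nonzero input, weak alternation of the output suffices.

**Lemma 7.** *Let $\nu,\nu'\ge0$ be symmetric, and let $0<z_0<\dots<z_{m-1}<L/2$. Then $\nu-\nu'$ has an $m$-pattern under either of these conditions:*

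1. *$K^*\nu\ne K^*\nu'$ and $(-1)^l(G[\nu]-G[\nu'])(z_l)\ge0$ for all $l$.*
2. *$(-1)^l(G[\nu]-G[\nu']-E)(z_l)>0$ for all $l$.*

*Proof.* Write $G[\nu]-G[\nu']=Ka$, where $a$ has the signs of $K^*(\nu-\nu')$. Reflection gives $2m-1$ alternation points, with sign $+$ at both ends. In case 1, $a$ inherits this pattern.

For case 2, let $0<a_1,a_2\le1$ and consider the system
$$\frac1{T+a_1},\ 1,\ T,\ \dots,\ T^n,\ \frac{T^{n+1}}{1+a_2T}.$$
Multiply it by $(T+a_1)(1+a_2T)$ and put $P_l=(1+a_2T)T^l$. It becomes
$$P_0,\quad a_1P_0+P_1,\quad\dots,\quad a_1P_n+P_{n+1},\quad a_1P_{n+1}+(1-a_1a_2)T^{n+2}.$$
This arises from the monomials through two nonnegative bidiagonal matrices, so it is totally nonnegative. By multilinearity of minors, so is $E_0(T),1,\dots,T^n,T^nE_0(1/T)$. Hence the coefficient vector of $Ka-E$ inherits the pattern. Its first and last entries are negative, so the pattern lies within $a$.

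In both cases $\nu-\nu'$ inherits the pattern on $[0,L]$. One half of the interval contains the first $m$ or the last $m$ terms, and symmetry finishes the proof. ∎

Let $0=\sigma_0<\sigma_1<\cdots$ be the atoms of $\mu$.

**Lemma 8.** *Let $\sigma_j<L/2$ and $4j+4\le n$. Let $\tilde\mu\ge0$ be symmetric and supported on at most $n/2$ points. Suppose $G[\tilde\mu]$ vanishes at $0<\tilde z_0<\dots<\tilde z_{2j-1}<L/2$, where $\tilde z_{2l-1}>\sigma_l$ for $1\le l\le j$. Then, for $0\le l<j$, $\tilde\mu$ has at least $j-l$ atoms in $(\sigma_l,L/2]$.*

*Proof.* *Existence of an interpolant.* Let $Z=\{z_0<\dots<z_{2j-1}\}\subset(0,L/2)$, and fix $z_*\in(0,z_0)$. The symmetric $\nu\ge0$ with $G[\nu]=0$ on $Z$ form a weakly compact set, because $\Lambda$ is bounded below on $[-1,\infty)$ and unbounded above. This set contains $\rho$. Let $\nu_Z$ minimize $G[\nu](z_*)$ on it.

The multiplier rule gives a function $Ka\ge0$ that vanishes on the support of $\nu_Z$. Up to positive factors, $a_y$ is the integral of $b_y$ against a nonzero symmetric signed measure on $4j+2$ points. That measure has at most $4j$ sign changes. By Descartes' rule, $Ka$ has at most $4j$ zeros in $x\in[0,1]$, with multiplicity.

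So $\nu_Z$ has at most $j$ atoms in $[0,L/2]$, or it has $j+1$ atoms there, including both $0$ and $L/2$. Since $G[\nu_Z](z_*)\le0$, Lemma 7 gives $\rho-\nu_Z$ a $(2j+1)$-pattern. This requires $j$ atoms strictly inside $(0,L/2)$. Thus there are exactly $j$ atoms, $a_1(Z)<\dots<a_j(Z)$.

*Monotonicity.* With $z_{2j}=L/2$, we have $(-1)^lG[\nu_Z]\ge0$ on $[z_l,z_{l+1}]$. Otherwise Lemma 7 would give $\nu_Z-\rho$ a $(2j+1)$-pattern, which requires $j+1$ atoms.

Now let $Z'$ satisfy $z_l\le z_l'\le z_{l+1}$. Measures with at most $n/2$ atoms are determined by $K^*$. So either $\nu_Z=\nu_{Z'}$, or $\nu_Z-\nu_{Z'}$ has a $2j$-pattern. In both cases $a_l(Z)\le a_l(Z')$. Moving the points one at a time, last point first, extends this to all $Z'\ge Z$.

*Comparison.* Choose $z_{2l-1}=\sigma_l$, and choose $z_{2l}$ slightly to the right of $\sigma_l$, where $g>0$. Then $Z\le\tilde Z$. For small $\delta$, case 2 of Lemma 7 gives $e^{-\delta}\mu-\nu_Z$ a $2j$-pattern. Hence
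$$\sigma_l<a_{l+1}(Z)\le a_{l+1}(\tilde Z).$$
If $\tilde\mu=\nu_{\tilde Z}$, we are done. Otherwise add any point to $\tilde Z$. By Lemma 7, one of $\pm(\tilde\mu-\nu_{\tilde Z})$ has a $(2j+1)$-pattern. The minus sign would require $j+1$ atoms of $\nu_{\tilde Z}$. So $\tilde\mu$ has at least $j-l$ atoms in $(a_{l+1}(\tilde Z),L/2]$. ∎

### C. A Trial Input

Suppose Proposition 1 fails, and pass to the subsequence of Lemma 6. Choose $S\to\infty$ and $\omega_0$ with $\sqrt S\le\omega_0=o(S)$ and $\mathcal N(3S)=o(\omega_0S)$. In the estimates below, $n\to\infty$ first and then $S\to\infty$.

With $R=10\omega_0^3$ and $0\le\tau\le20$, put
$$\varpi(s)=\Big(\omega_0^3+\frac{7\pi}2R\tanh\frac sR\tanh\frac{L-s}R\Big)^{1/3}+\frac\tau L,$$
$$\tilde\theta(s)=\int_{L/2}^s\varpi,\qquad\Theta=\tilde\theta-2\varpi^2\varpi',\qquad A=e^{-\varpi^2}.$$
Then $\omega_0\le\varpi\le5\omega_0$, and $\varpi^{(m)}=O(\omega_0^{1-3m})$ for $|t|\le20\omega_0$. Let $\tilde\mu$ put mass $2\pi\rho(1+A)/\varpi$ at each point with $d\ge S/2$ and $\tilde\theta\in\pi+2\pi\mathbb Z$.

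Apply (17) with $-e^{i\tilde\theta}$ and $\rho(1+A)$ in place of $B$ and $\rho$. At points with $d\ge0.7S$, the end effects are $O(e^{-cS^2})$. Take $P=k(s-\cdot)$ and heights $\pm2\varpi(s)$. Since
$$i\tilde\theta(s+a+2i\varpi)=i\Theta(s)+i\varpi a-2\varpi^2+o(1)$$
for bounded $a$, dominated convergence gives
$$k*(\tilde\mu-\rho)=A\,(1-2\cos\Theta+o(1)).$$
As in (11), this function is $O(Ae^{C\omega_0|t|})$ within distance $\omega_0$ of $s$. By (8), the same asymptotic formula holds for $K\tilde u$, where $\tilde u=K^*\tilde\mu/r-1$.

Next take $P=b_y$ and heights $\pm\varpi(s_y)$. By (4), $|\tilde u_y|\le(2+o(1))A(s_y)^{1/2}$. Hence $K(\Lambda(\tilde u)-\tilde u)$ lies between $-(2+o(1))A$ and $o(A)$. Altogether,
$$\big|G[\tilde\mu]+2A\cos\Theta\big|\le(1+o(1))A\qquad\text{on }[S,L/2].\tag{31}$$

Fix a large $S$. On $[R/5,L/2]$ we have $\varpi^3\le3.7\pi s$, and $\varpi$ is bounded independently of $n$. The assumed lower bound on $w$, its uniform growth and Lemma 3 give $\theta'>\Theta'>0$ there. So $\Theta(\sigma_l)-2\pi l$ decreases in $l$ on this interval.

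The maximum $M$ of $\Theta(\sigma_l)-2\pi l$ over $S\le\sigma_l<L/2$ is therefore attained at some $\sigma_{l_*}\le R/4$. There $2\varpi^2\varpi'>2\pi$, since $\frac73\operatorname{sech}^2\frac14>2$. As $\tau$ runs over $[0,20]$, $M$ varies continuously by more than $2\pi$. Choose $\tau$ so that $M=-(2j+1)\pi$ for an integer $j$.

We check the hypotheses of Lemma 8.

- Both $j$ and the number of atoms of $\tilde\mu$ are $O(\sqrt n)$, and $l_*<j$ for large $n$.
- The last atom before $L/2$ has $\Theta\ge-2\pi$, so its index is at least $j$.
- There is an atom in $[2S,3S]$, so $M\ge\Theta(2S)-o(\omega_0S)>\Theta(S)$.

By (31), $G[\tilde\mu]$ therefore has zeros $\tilde z_m$, $0\le m<2j$, with
$$(m-2j)\pi<\Theta(\tilde z_m)<(m-2j+1)\pi .$$
The definition of $M$ gives $\sigma_l<\tilde z_{2l-1}$ when $\sigma_l\ge S$. For the other $l$ this is immediate.

Lemma 8 now gives $j-l_*$ atoms of $\tilde\mu$ in $(\sigma_{l_*},L/2]$, so $\tilde\theta(\sigma_{l_*})<(2l_*-2j+1)\pi$. On the other hand,
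$$\tilde\theta(\sigma_{l_*})>\Theta(\sigma_{l_*})+2\pi=(2l_*-2j+1)\pi .$$
This contradiction proves Proposition 1. ∎

## Appendix C: Proof of Lemma 5

Write $(p,\ell_1,\phi_1)$ for the difference of the triples, and put
$$e_1(\zeta)=\phi_1(\zeta+2i)+ip(\zeta),\qquad e_2=\ell_1-ip-\phi_1 .$$
We first show that if $e_1,e_2=O(\delta)$ on bands about $\eta=0$ and $\eta=2/5$, respectively, then
$$p''=O(\delta+e^{-cR}D)\tag{32}$$
on any narrower band about $\eta=0$, for $|\xi|\le R/2$.

Replace each of the three functions by its Cauchy integral with kernel $e^{-(\zeta'-\zeta)^2}/(\zeta'-\zeta)$, taken over the horizontal sides of its rectangle. The new functions are holomorphic and rapidly decreasing on full strips, and they keep their reality properties. Inside the window they differ from the old ones by $O(DR^Ce^{-(R-|\xi|)^2/2})$.

Represent each function as $\int\widehat{\,\cdot\,}(\lambda)e^{i\lambda\zeta}d\lambda$, and put $\Gamma=e^{2\lambda}\hat e_1+\hat e_2$. Then $\hat\ell_1=i(1-e^{2\lambda})\hat p+\Gamma$. Since $p$ and $\ell_1$ are real on the real axis,
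$$2i(\cosh2\lambda-1)\,\hat p(\lambda)=\Gamma(\lambda)-\overline{\Gamma(-\lambda)} .$$
So $p''$ is obtained from $e_1$, $e_2(\cdot+2i/5)$ and their conjugates by the multipliers $\lambda^2e^{b\lambda}/(\cosh2\lambda-1)$ with $|b|\le2$. These are holomorphic and $O(1+|\lambda|^2)$ for $|\operatorname{Im}\lambda|\le1$.

Multiply and divide by $\cosh(a\lambda)$ for a small $a>0$. This expresses $p''$ as convolutions of the errors, shifted by $\pm ia$, with kernels that are $O(e^{-|\xi|})$. This proves (32).

The terms of $Q[\chi]-\chi$ involve only derivatives of $\chi$. By Cauchy's estimates, $e_1=O(\epsilon|p'(0)|+\epsilon\|p''\|+\varsigma)$, where $\|\cdot\|$ is a polynomially weighted supremum on a slightly larger rectangle. Also $e_2=O(\varsigma)$. Three applications of (32), starting from $\|p''\|=O(D)$, prove (24).

Under the extra hypothesis, (24) gives
$$e_1=-\pi\epsilon p'(0)\zeta+\epsilon p'(0)^2+O(\epsilon^2|p'(0)|+\varsigma').$$
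The real constant is absorbed by $\phi_1$ and $\ell_1$. The system with $e_1=-\pi\epsilon p'(0)\zeta$ and $e_2=0$ has an exact solution whose first component is $-\pi\epsilon p'(0)\zeta^2/2$. Subtracting it and applying (32) proves (25). ∎

## Appendix D: Proof of Proposition 3

Let $\tilde n\ge n$, and mark its objects by tildes. All estimates are uniform in $\tilde n$. Put $S_2=n^{1/6}$ and $S_1=c_1(\log n)^{3/2}$, with $c_1$ so small that $w^2\le\frac1{20}\log n$ on $[0,3S_1]$.

On $[S_1/4,3S_2]$, Theorem 1 gives $\theta'-\tilde\theta'=O(s^{-2/3})$ and $w^2-\tilde w^2=O(1)$. Hence
$$\delta=|e^{i\theta}-e^{i\tilde\theta}|+|\theta'-\tilde\theta'|+e^{w^2}|\Phi-\tilde\Phi|$$
is bounded there.

*Step 1: closeness near the endpoint.* Put $S=\log^2n$. On $[0,2S]$, the two channel kernels and the two functions $E$ differ by $O(S^C/n)$, as do $q_y$ and $\tilde q_y$ for $y\le S^2$. By (12), $v_y$ and $\tilde v_y$ are smaller than any power of $n$ at depth $d\ge S/2$. Therefore
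$$c\sum_{y\le S^2/4}q_y(v_y-\tilde v_y)^2\le\int_{[0,2S]}(g-\tilde g)\,d(\mu-\tilde\mu)+O(S^C/n).$$
The integral is nonpositive by the two sets of KKT conditions. So $|g-\tilde g|\le n^{-0.49}$ on $[0,S]$. Since $\tilde g=\tilde H\tilde\rho^{-2}\sin^2(\tilde\theta/2)$,
$$|e^{i\theta}-e^{i\tilde\theta}|\le Cn^{-0.22}\quad\text{at the atoms of }\mu\text{ in }[S_1/4,3S_1].\tag{33}$$

*Step 2: local bounds for differences.* With a large constant $C_1$, define
$$W(s)=s^{1/3}+e^{C_1(S_1^{2/3}-s^{2/3})}+e^{(s-S_2)/\sqrt{S_2}},\qquad M=\max\Big\{n^{-1/6},\sup_{[S_1/4,3S_2]}\frac\delta W\Big\}.$$
We will show that $\delta=o(MW)$ uniformly. Outside $[S_1/2,2S_2]$ this holds because $W\ge n$.

Fix $s_0\in[S_1/2,2S_2]$ and put $D=MW(s_0)$. Then $\delta\le CDe^{C|\xi|}$ for $|\xi|\le3\omega$. Define both triples by (18) with the same $\omega=\theta'(s_0)$ and $\theta_0$, choosing $|\tilde\vartheta(0)|\le\pi$.

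We first record the explicit dependence on $n$. Within distance $O(\omega^2)$ of $s_0$, changing $n$ to $\tilde n$ perturbs the kernels and contours in $K$, $k$, (15), (16) and (30) with relative effect $O(s_0^4/n)=o(D)$. In (29) and (30), the factor $c_n$ and the integration over $\tau'>0$ have relative effect $O(1/n)$. In particular $\rho-\tilde\rho=O(1/n)$. Terms of size $e^{-c\omega^3}$ are negligible, since $\omega^2\ge c\log n$.

Where $\delta$ is small, the atoms of $\mu$ and $\tilde\mu$ pair off. Paired positions differ by $O(\delta/\omega)$, and paired masses by a relative amount $O(\delta+1/n)$. Elsewhere use the mass bound of Lemma 2. This gives
$$|\Phi-\tilde\Phi|\le CD\,(1+|t|/\omega)\,e^{t^2/4+C|\xi|}\qquad(|t|\le\omega^2,\ |\xi|\le2\omega).\tag{34}$$

Now repeat the proof of (11) on the rectangle $|\xi|\le2\omega$, with multiplier $e^{-C_2(\zeta-\xi_1)^2}$ and $|\xi_1|\le\omega$. For large $C_2$ the vertical sides contribute $O(1/n)$. Thus $\Phi-\tilde\Phi$ satisfies (11) for $|\xi|\le\omega$, with an extra factor $D$.

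Formulas (15), (16) and (30) are linear in $\Phi$, and
$$|(v-u)-(\tilde v-\tilde u)|\le C(|u|+|\tilde u|)\,|u-\tilde u| .$$
Use (34) in place of (6) for $|t|\le\omega^2$. Larger heights contribute $O(e^{-c\omega^3})$, provided (16) is evaluated at $t\ge\omega/10$. The proof of Lemma 3 then gives (12) and (13) for the differences, with an extra factor $De^{C|\xi|}$. It gives (14) in the same way for $\omega/10\le t\le\omega/2$.

Hence $B/\tilde B-1$ and $H/\tilde H-1$ are $O(De^{C|\xi|})$ on $|\eta|=0.47$. The maximum principle, with the same multiplier, extends this between the two lines. So the triples differ by $O(D)$ for bounded $\xi$.

Their remainders in Lemma 4 differ by $O(\epsilon^3D)$. For (21), this follows from (23) and the difference form of (13). For (22), the Taylor remainder and the factor $\rho-1$ give terms that are Lipschitz in $\vartheta$ with constant $O(\epsilon^3)$. The discarded contour integrals and distant atoms are Lipschitz with constant $O(e^{-c\omega^2})$, by the bounds and pairing above. The remaining terms are $O(\omega^2/n)=O(\epsilon^3D)$. The two constants $c_0$ differ by $O(\omega^4/n)=o(D)$.

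*Step 3: the phase controls $\delta$.* Suppose, along a sequence, that $p=\vartheta-\tilde\vartheta$ is $o(D)$ on bounded real intervals. We claim that $\delta(s_0)=o(D)$.

By Vitali's theorem, $p=o(D)$ locally in its strip. By (22), $\phi-\tilde\phi=o(D)$ near $\eta=2$, hence locally on $0<\eta<2$. By (21) and Vitali's theorem, $\ell-\tilde\ell=o(D)$. Therefore $g-\tilde g=o(De^{-\omega^2})$ at $s_0$. By (15), $u-\tilde u=o(De^{-\omega^2/2})$ nearby. The decomposition used for (13) gives $\Phi-\tilde\Phi=o(De^{-\omega^2})$ at $s_0$, which proves the claim.

*Step 4: propagation.* The atoms have spacing of order $\epsilon$ in $\zeta$. For $s_0\le2S_1$, (33) and Step 2 therefore give $p=o(D)$.

Put $\Xi=\theta'^2(\theta'-\tilde\theta')$, so that $\Xi(s_0)=\omega p'(0)$. At $s_0=2S_1$, interpolation at three consecutive atoms gives
$$|p'(0)|\le C\big(\omega^2n^{-0.22}+\epsilon^2D\big).$$
Since $D\asymp M\omega$ there, $\Xi(2S_1)=o(M)$.

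For $s_0\in[2S_1,2S_2]$, we have $W\asymp W(s_0)$ on $|\xi|\le\log^2\omega$. By Step 2, applied throughout this window, Lemma 5 holds with $\varsigma'=O(\epsilon^3D)$. Its extra hypothesis was established in the proof of Theorem 1. In the derivative of $\Xi$, the leading terms of (25) and (28) cancel, leaving
$$\Xi'=O\big(s^{-5/3}|\Xi|+s^{-2}MW\big).$$
Gronwall's inequality gives
$$\Xi(s)=o(M)\Big(1+S_2^{-1}e^{(s-S_2)/\sqrt{S_2}}\Big).\tag{35}$$
Integrating $\theta'-\tilde\theta'=\Xi/\theta'^2$ from $2S_1$ shows that $|p(0)|+|p'(0)|=o(D)$. By (24), $p=o(D)$ on bounded intervals.

By Step 3, $\delta=o(MW)$ everywhere. Thus $M=n^{-1/6}$ for large $n$, and (35) gives $\Xi(S_2)=o(n^{-1/6})$. Evaluating (27) at $S_2$ for both $n$ and $\tilde n$,
$$|\kappa_n-\kappa_{\tilde n}|\le C\big(|\Xi(S_2)|+S_2^{-1}+S_2^{5/3}/n\big)\le Cn^{-1/6}.$$
Hence $\kappa_n$ converges at the stated rate. ∎
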